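# THE PRICE OF TRUSTING LLM SCORES IN LINEAR BANDITS: $d$, $d^{3/2}$ OR $d^2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear bandit that receives a language model's score for every candidate would ideally have regret of order $\min\{\Delta T, d\sqrt T\}$, where $\Delta$ is the unknown score error. A recent paper claims such a bound for clipping the scores into confidence intervals. We show that the claim is false and find the best bound of this shape, up to logarithms, for standard Gaussian noise and arbitrary finite candidate sets in dimension $d\ge5$. For every worst-case budget $R$ between $d\sqrt T\,\mathrm{polylog}\,T$ and a small constant times $T$, regret $\min\{R,\ 3\Delta T+\tilde O(d^\gamma T/R)\}$ is attainable without knowing $\Delta$. The additive term is necessary even for exact scores. The exponent is $\gamma=1$ if candidates and scores are fixed in advance, $\gamma=3/2$ if they may react to past actions, and $\gamma=2$ if they may also react to past rewards. The last two lower bounds use exponentially many candidates, and the algorithm for $\gamma=1$ takes exponential time.

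## 1 INTRODUCTION

Large language models (LLMs) can score the candidates of a recommender before any feedback arrives. Following accurate scores saves exploration, while following wrong scores can cost linear regret. Anonymous (n.d.), which we call the *source paper*, proposes to clip each score into a bandit confidence interval. Its Theorem 1 states that, after an initial phase, the regret is at most $4\min\{\Delta T,\tilde O(d\sqrt T)\}$. The algorithm is not told the score error $\Delta$.

That statement fails on two arms (Appendix A). The obstacle goes beyond clipping: a learner that is protected against wrong scores must check them, and it pays for the check even when they are right. We therefore ask for the smallest $C$ such that one algorithm guarantees

$$\text{regret}\ \le\ \min\{R,\ O(\Delta T)+C\}\qquad\text{for every }\Delta .$$

The answer depends on what the pipeline that retrieves and scores candidates is allowed to read. The source paper lets past interactions enter this pipeline, and its confidence intervals are insensitive to that choice. The optimal $C$ changes by powers of $d$.

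| The pipeline reads | Optimal $C$ | At $R=\tilde\Theta(d\sqrt T)$ |
|---|---|---|
| no history | $\tilde\Theta(dT/R)$ | $\tilde\Theta(\sqrt T)$ |
| past actions | $\tilde\Theta(d^{3/2}T/R)$ | $\tilde\Theta(\sqrt{dT})$ |
| past actions and rewards | $\tilde\Theta(d^2T/R)$ | $\tilde\Theta(d\sqrt T)$ |

Table 1: Results for standard Gaussian noise, finite candidate sets of any size, $d\ge5$ and $c\,d\sqrt T\log^4T\le R\le T/5000$, where $c$ is an absolute constant.

In the setting of Table 1, our contributions are:

- We prove the lower bounds $d^{3/2}T/R$ and $d^2T/R$. They exceed the $dT/R$ bounds known for hints in multi-armed and linear bandits.
- We attain $\tilde O(dT/R)$ for arbitrary changing candidate sets fixed in advance. The known algorithms with this trade-off need a fixed ball or independent arms.
- We give a tolerant test for an arbitrary symmetric convex body. It yields the $d^{3/2}$ upper bound and keeps the coefficient of $\Delta T$ free of $d$ at every error level.

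**Paper Outline:** Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithms and theorems, and Section 5 concludes. The appendices contain the counterexample and the proofs.

## 2 Related Work

### 2.1 Contextual Bandits

Without scores, the minimax regret is $\tilde\Theta(d\sqrt T)$ in all three rows of Table 1 (Abbasi-Yadkori et al., 2011; Lattimore & Szepesvári, 2020). Jin (2026) separates adaptive from oblivious candidate sets in worst-case regret when the sets are small.

Lattimore (2015) showed that regret $C$ against one favored arm out of $K$ forces worst-case regret $\Omega(KT/C)$. Our $\gamma=1$ lower bound is his argument, and Algorithm 1 adapts his idea of favoring one arm's index. We include both for completeness.

The closest work is Cutkosky et al. (2022), who obtain the trade-off $CR=\tilde\Theta(dT)$ for an action hint on the fixed unit ball. They note that black-box model selection gives only $d^2T$. They need less advice than we do and they control regret against the hint itself, but their method repeats one perturbed action, which changing candidate sets do not allow. Wei et al. (2020) showed that adapting to an unknown prediction error is costly in finite-action contextual bandits, without optimizing the dependence on dimension.

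We borrow several techniques.

- Keeping the design independent of the noise goes back to Auer (2002).
- The $\sqrt d$ saving of testing over estimation is classical (Ingster & Suslina, 2003). Foster et al. (2019) use a saving of this kind for bandit model selection.
- Blanchard et al. (2018) and Kania et al. (2025) study convex and imprecise null hypotheses. We have not seen Lemma 2 in that literature.
- Squared-width bonuses follow the quasi-optimism of Lee & Oh (2025).
- Algorithm 3 uses reweighting in the style of Clarkson (1995) and Levin's random allocation of effort (see Goldreich, 2017).
- Choosing covariates from past rewards to conceal a parameter appears in the regression lower bounds of Khamaru et al. (2021) and Lattimore (2023).

### 2.2 LLM-Based Bandits

Alamdari et al. (2024) initialize a bandit with LLM-generated data, and Pershin et al. (2026) gate LLM pseudo-observations by their calibration. The source paper models each score as the true mean plus a bounded bias and subgaussian noise. Our upper bounds use only the size of the resulting error. In particular, the scores need not be linear in the features.

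## 3 Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\operatorname{dist}(x,K)$ for Euclidean distance to a set. A tilde hides powers of $\log T$.

**Problem Formulation.** In round $t\le T$ the learner sees a nonempty finite set $\mathcal A_t$ in the unit ball of $\mathbb R^d$ and scores $s_t:\mathcal A_t\to[-1,1]$. It plays $a_t\in\mathcal A_t$ and observes a reward $r_t$. An *instance* consists of a parameter $\theta$ and a rule that generates $(\mathcal A_t,s_t)$ from a private random seed. The rule may depend on $\theta$. We call the instance

- *oblivious* (class $\mathcal E_1$) if the rule has no other input;
- *action-adaptive* (class $\mathcal E_{3/2}$) if it may also read $a_1,\dots,a_{t-1}$;
- *reward-adaptive* (class $\mathcal E_2$) if it may read past actions and rewards.

**Reward Model.** The mean reward is $\mu(a)=\langle a,\theta\rangle$. With $a_t^*\in\arg\max_{a\in\mathcal A_t}\mu(a)$, the regret is $\mathrm{Reg}=\sum_t(\mu(a_t^*)-\mu(a_t))$. Define the residuals and errors

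$$f_t(a)=\mu(a)-s_t(a),\qquad \bar\Delta=\max_{t}\max_{a\in\mathcal A_t}|f_t(a)|,\qquad \Delta=\mathbb E\bar\Delta .$$

Truncating scores to $[-1,1]$ does not increase these errors. Under Assumption 2 of the source paper, the subgaussian maximal inequality gives $\Delta\le b+\sigma_s\sqrt{2\log(2A_{\max}T)}$ in its notation.

Let $h_t\in\arg\max_a s_t(a)$ be the LLM's choice, and let $\mathrm{gap}_t(a)=s_t(h_t)-s_t(a)$. Every arm satisfies

$$\mu(a_t^*)-\mu(a)\le2\bar\Delta+\mathrm{gap}_t(a).\tag{1}$$

Residuals are linear in dimension $p=d+1$. With $z_t(a)=(a,s_t(a))$ and $w=(\theta,-1)$, we have $f_t(a)=\langle z_t(a),w\rangle$.

## 4 Methodology

The three algorithms form a chain. Each cheaper one hands over to a more expensive one after finding a score error large enough to pay for the change. Throughout, $L=c_0\log T$ for a large absolute constant $c_0$, and $\varepsilon=R/(20T)$. We assume

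$$\varepsilon\le1,\qquad \varepsilon^2T\ge d^2L^8 .\tag{2}$$

### 4.1 Favoring the LLM's Choice

**Algorithm 1 (reward-adaptive instances).** Let $G=I+\sum a_\tau a_\tau^\top$ and $\hat\theta=G^{-1}\sum r_\tau a_\tau$, with sums over the rounds this algorithm has played. Put $\omega_t(a)=\sqrt{dL}\,\|a\|_{G^{-1}}$. Play a maximizer of

$$\langle a,\hat\theta\rangle+\omega_t(a)+\varepsilon\,\mathbf 1\{a=h_t\}.$$

### 4.2 Testing the Scores

The second algorithm centers its confidence band at the scores and uses rewards only to test the band. The squared radius $k$ can then start near $\sqrt d$ instead of $d$.

**Algorithm 2 (action-adaptive instances).** Start with $k=2L\sqrt p$, an empty matrix $Z$ and an empty vector $y$. In round $t$:

1. Let $\Pi$ be the projection onto the column space of $Z$, and let $g$ be a standard Gaussian vector in that space. Define
$$K=\{Zv:\ \|v\|\le2p,\ \ |\langle z_t(a),v\rangle|\le\varepsilon\ \text{ for all }a\in\mathcal A_t\}.$$
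If $\operatorname{dist}^2(\Pi y,K)>\mathbb E_g\operatorname{dist}^2(g,K)+2k$, raise an *alarm*: double $k$ and empty $Z$ and $y$. An empty $Z$ raises no alarm.
2. If $k>p$, give this round and all later rounds to a fresh copy of Algorithm 1.
3. Otherwise put $V=Z^\top Z+I/(9p^2)$ and $\beta_t(a)=(k/\varepsilon)\min\{1,\|z_t(a)\|_{V^{-1}}^2\}$. Play a maximizer of $s_t(a)+\beta_t(a)$, with fixed tie-breaking. Append the row $z_t(a_t)$ to $Z$ and the entry $r_t-s_t(a_t)$ to $y$.

### 4.3 Auditing Along Runs

Measuring one direction repeatedly is cheaper than testing all directions together. Since arms may never recur, the third algorithm measures the average of a sequence of arms.

Let $U$ be an $(\varepsilon/2)$-net of the unit ball, inside the ball, with $|U|\le(5/\varepsilon)^d$. Put $D=dL$ and $B=\varepsilon T/D$. For $u\in U$, let $b_t(u)$ maximize

$$|\langle a,u\rangle-s_t(a)|-\mathrm{gap}_t(a)\qquad\text{over }a\in\mathcal A_t .$$

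We say that $u$ *objects* in round $t$ if this maximum is at least $\varepsilon$. In that case let $v_t(u)$ and $\sigma_t(u)$ be the absolute value and sign of $\langle b_t(u),u\rangle-s_t(b_t(u))$. Then

$$\varepsilon+\mathrm{gap}_t(b_t(u))\le v_t(u)\le2.\tag{3}$$

Cut the rounds in which $u$ objects into consecutive *runs*. A run is complete as soon as its values $v_t(u)$ sum to at least $B$. Each $u$ always has one current run, possibly empty. Each run $j$ gets independent uniform variables $\xi_j,\zeta_j\in(0,1)$ and the rate

$$q_j=\min\{1/L,\ q_*/\zeta_j\},\qquad q_*=L^4/(\varepsilon B).$$

For a complete run $j$ of $u$, define $x_j=B^{-1}\sum_{t\in j}\sigma_t(u)\,z_t(b_t(u))$.

**Algorithm 3 (oblivious instances).** Start with $Q=I_p/16$ and weights $W(u)=1$. Write $\pi(u)=W(u)/\sum_{u'}W(u')$. In round $t$:

1. Call the current run $j$ of $u$ *live* if $\xi_j\le\pi(u)$. If more than $L$ runs are live, raise an alarm.
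2. Select at most one run. A live run $j$ of an objecting $u$ is selected with probability $q_{t,j}=q_j\varepsilon/v_t(u)\le1/L$, and then $b_t(u)$ is played. If no run is selected, play $h_t$.
3. Process the runs completed in this round one at a time, in a fixed order. Call run $j$ of $u$ *novel* if $\|x_j\|_{Q^{-1}}>1$. For a novel run, do the following.
   - If $\xi_j\le\pi(u)$, *store* it: add $x_jx_j^\top$ to $Q$ and compute
   $$\hat m_j=\frac1B\sum_{t\in j}\frac{\mathbf 1\{j\text{ selected at }t\}}{q_{t,j}}\,\sigma_t(u)\,(r_t-s_t(a_t)).$$
   Raise an alarm if $|\hat m_j|>1/(8\sqrt D)+\nu_j$, where $\nu_j=L/\sqrt{q_j\varepsilon B}$.
   - Whether or not it was stored, multiply $W(u)$ by $3/2$.

At the first alarm, give all unplayed rounds to a fresh copy of Algorithm 2.

### 4.4 Theoretical Analysis

**Assumption 1 (Linear Gaussian rewards).** *We have $\|\theta\|\le1$ and $r_t=\mu(a_t)+\eta_t$. The $\eta_t$ are independent $N(0,1)$ variables, independent of the seed and of the learner's randomization.*

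**Theorem 1 (Upper bounds).** *There is an absolute constant $c$ with the following property. Let $\gamma\in\{1,3/2,2\}$, $T\ge2$ and $c\,d\sqrt T\log^4T\le R\le T$. Under Assumption 1, an algorithm that knows only $(\gamma,d,T,R)$ satisfies, on every instance in $\mathcal E_\gamma$,*

$$\mathbb E\,\mathrm{Reg}\le\min\Big\{R,\ \ 3\Delta T+c\,\frac{d^\gamma T}{R}\log^6T\Big\}.$$

**Theorem 2 (Lower bounds).** *There is an absolute constant $c'>0$ with the following property. Let $\gamma\in\{1,3/2,2\}$, $d\ge5$ and $d\sqrt T\le R\le T/5000$. Under Assumption 1, suppose an algorithm has $\mathbb E\,\mathrm{Reg}\le R$ on every instance in $\mathcal E_\gamma$. Then some instance in $\mathcal E_\gamma$ with $\Delta=0$ and $|\mathcal A_t|\le3^d$ has*

$$\mathbb E\,\mathrm{Reg}\ge c'\,d^\gamma T/R .$$

Appendix B contains the proofs. We draw three conclusions.

First, no algorithm has the guarantee claimed in the source paper under Gaussian noise. If the pipeline reads rewards, a learner with worst-case regret $\tilde O(d\sqrt T)$ gains at most logarithmic factors from perfect scores in the worst case. Withholding rewards from the pipeline restores a gain of $\sqrt d$. Withholding actions as well restores a gain of $d$.

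Second, the exponents have a common explanation. A good design turns an error $\varepsilon$ on one arm into a mean squared error of about $\varepsilon^2/d$. Repeating one direction detects this in about $d/\varepsilon^2$ pulls. A pipeline that reads actions can withdraw repeated directions, which forces a chi-square test with $d^{3/2}/\varepsilon^2$ pulls. A pipeline that reads rewards can also withdraw the direction in which evidence is accumulating, which forces $d^2/\varepsilon^2$ pulls. Each pull costs about $\varepsilon\asymp R/T$.

Third, the term $\Delta T$ is also necessary for $\Delta\le d/(2\sqrt T)$, by the usual hypercube argument. Take zero scores, arms $\{\pm d^{-1/2}\}^d$ and $\theta$ uniform on $\{\pm\Delta d^{-1/2}\}^d$. Flipping one sign of $\theta$ gives relative entropy $2T\Delta^2/d^2\le1/2$. Each played sign is thus wrong with probability at least $1/4$, at cost $2\Delta/d$. The expected regret is at least $\Delta T/2$.

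## 5 Conclusion

The bound $\min\{\Delta T,d\sqrt T\}$ for LLM-assisted linear bandits needs an additive price for checking the scores. Under Gaussian noise and in the range of Table 1, that price is $\tilde\Theta(d^\gamma T/R)$. The exponent is determined by how much history reaches the candidate and score pipeline.

## Limitations

Algorithm 2, and hence Algorithm 3, uses Gaussian noise of known variance, whereas the source paper allows subgaussian noise. Algorithm 3 enumerates an exponential net, and we make no efficiency claim for Algorithm 2. The learner must know the class $\mathcal E_\gamma$. We do not determine the logarithmic factors or the price for a prescribed small number of candidates.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

P. A. Alamdari, Y. Cao, and K. H. Wilson. Jump starting bandits with LLM-generated prior knowledge. arXiv:2406.19317, 2024.

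Anonymous. Contextual bandits with LLM-derived priors and adaptive calibration. Manuscript under review, n.d.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 2018.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

A. Cutkosky, C. Dann, A. Das, and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, 2022.

D. J. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

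T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. Preprint, 2025.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

M. Pershin, I. Golovanov, P. Baltabaev, and N. Trankova. Calibration-gated LLM pseudo-observations for online contextual bandits. arXiv:2604.14961, 2026.

C.-Y. Wei, H. Luo, and A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? *COLT*, 2020.

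## A Case Study

This example lies within the source paper's own assumptions. Take arms $e_1,e_2$, parameter $\theta=(1/2,3/4)$, noiseless rewards and constant scores $(1/2,1/4)$. Its Assumption 2 holds with $b=1/2$ and $\sigma_s=0$.

The initial phase of $T_0$ rounds plays $e_1$. Afterwards, the confidence interval of $e_1$ contains its mean $1/2$, so its clipped score is $1/2$. The interval of the unplayed arm $e_2$ is centered at zero, so its clipped score is at most $1/4$. Hence $e_2$ is never played, and the regret is $T/4$.

The claimed bound is $T_0+\tilde O(\sqrt T)$, which is smaller when $T_0\le T/8$ and $T$ is large. The faulty step is equation (7) of that paper, which omits the confidence width of the optimal arm.

## B Theoretical Analysis

We use four standard facts.

**(F1)** For the ridge estimator of Algorithm 1, with probability $1-\alpha$, at all times $\|\hat\theta-\theta\|_G\le1+\sqrt{\log\det G+2\log(1/\alpha)}$ (Abbasi-Yadkori et al., 2011, Theorem 2).

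**(F2)** If $M_t=M_{t-1}+x_tx_t^\top$ and $M_0\succ0$, then $\sum_{t\le n}\min\{1,\|x_t\|^2_{M_{t-1}^{-1}}\}\le2\log(\det M_n/\det M_0)$ (ibid., Lemma 11).

**(F3)** A 1-Lipschitz function $X$ of a standard Gaussian vector has variance at most 1 and satisfies $\Pr(|X-\mathbb EX|>x)\le2e^{-x^2/2}$ (Boucheron et al., 2013).

**(F4)** Adding an independent vector to a centered Gaussian vector does not increase the probability of a centered ball (Anderson's inequality).

Sections B.1–B.3 assume (2), which implies $d\le\sqrt T$ and $1/\varepsilon\le\sqrt T$. We take $c_0$ large enough that each of the finitely many $O(d\log T)$ quantities below is at most $dL-1$.

### B.1 Reward-adaptive upper bound

**Lemma 1.** *Start Algorithm 1 at any round. With probability at least $1-T^{-2}$, its regret over the remaining $n$ rounds is at most $2n\min\{\varepsilon,\bar\Delta\}+d^2L^2/\varepsilon$.*

*Proof.* By (F1), with this probability $|\langle a,\hat\theta-\theta\rangle|\le\omega_t(a)$ for all $t$ and $a$. Write $\omega=\omega_t(a_t)$. Comparing the indices of $a_t$ and $a_t^*$ gives

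$$\mu(a_t^*)-\mu(a_t)\le\varepsilon+2\omega\le2\varepsilon+\omega^2/\varepsilon .$$

If $a_t\ne h_t$, comparison with $h_t$ gives $\mu(h_t)-\mu(a_t)\le2\omega-\varepsilon\le\omega^2/\varepsilon$. By (1) applied to $h_t$, the regret of the round is therefore also at most $2\bar\Delta+\omega^2/\varepsilon$. Finally, (F2) gives $\sum_t\omega_t(a_t)^2\le d^2L^2$. ∎

### B.2 Action-adaptive upper bound

**Lemma 2 (Tolerant test).** *Let $K\subset\mathbb R^r$ be nonempty, compact and convex, with $K=-K$. Let $g\sim N(0,I_r)$ and $F(m)=\mathbb E\operatorname{dist}^2(m+g,K)$. Then:*

1. *$F(m)\ge F(0)+\operatorname{dist}^2(m,K)$ for all $m$.*
2. *$F(0)\le r$, and $F(m)\le F(0)+\kappa r$ whenever $m\in\kappa K$ and $\kappa\in[0,1]$.*
3. *For each $m$, $|\operatorname{dist}(m+g,K)-\sqrt{F(m)}|\le\sqrt L$ with probability at least $1-2e^{-L/8}$.*

*Proof.* Let $H(a)=\max_{x\in K}\langle a,x\rangle$, and let $a(y)$ be $y$ minus its projection onto $K$. For all $a$ and $y$,

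$$\operatorname{dist}^2(y,K)\ge2\langle a,y\rangle-\|a\|^2-2H(a),$$

with equality at $a=a(y)$. Apply this with $y=m+g$ and $a=a(m)+a(g)$. Since $H$ is subadditive,

$$\operatorname{dist}^2(m+g,K)\ge\operatorname{dist}^2(m,K)+\operatorname{dist}^2(g,K)+2\langle a(m),g\rangle+2\langle a(g),m-a(m)\rangle .$$

Symmetry of $K$ makes $a(\cdot)$ odd, so the last two terms have mean zero. This proves part 1.

For $x\in K$ we have $F(x)\le\mathbb E\|g\|^2=r$. The function $F$ is convex, so $F(\kappa x)\le(1-\kappa)F(0)+\kappa r$. This proves part 2.

The variable $X=\operatorname{dist}(m+g,K)$ is 1-Lipschitz in $g$. By (F3), $0\le\sqrt{F(m)}-\mathbb EX\le1$, and $|X-\mathbb EX|\le\sqrt L/2$ with the stated probability. This proves part 3. ∎

**Lemma 3.** *Start Algorithm 2 at any round of an action-adaptive instance. With probability at least $1-2T^{-2}$, its regret over the remaining $n$ rounds is at most*

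$$2n\min\{2\varepsilon,\bar\Delta\}+\tfrac12T\min\{\varepsilon,\bar\Delta\}+6d^{3/2}L^3/\varepsilon .$$

*Proof.* **The tests concentrate.** A *phase* is a period with one value $k\le p$. Condition on the seed and on the history before the first action of a phase. Consider the continuation in which this phase ignores its alarms. It agrees with the real process through the test that raises the next alarm.

In this continuation, neither the actions nor the pipeline depend on the rewards of the phase. All the matrices $Z$ and bodies $K$ are therefore deterministic. At each test, $\Pi y$ equals $Zw$ plus a standard Gaussian vector in a space of dimension at most $p$. Apply Lemma 2(3) and take a union bound over phases and rounds. With probability at least $1-T^{-2}$, every test satisfies

$$\big|\operatorname{dist}(\Pi y,K)-\sqrt{F(Zw)}\big|\le\sqrt L.\tag{4}$$

Assume (4) and the event of Lemma 1. In every phase $2L\sqrt p\le k\le p$, so

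$$F(0)+2k\le3p,\qquad 2\sqrt{3pL}+L\le k.\tag{5}$$

**An alarm certifies an error.** Suppose $\bar\Delta\le\varepsilon k/p$. Then $v=(p/k)w$ satisfies the constraints defining $K$, so $Zw\in(k/p)K$. Lemma 2(2) gives $F(Zw)\le F(0)+k$. By (4) and (5), $\operatorname{dist}^2(\Pi y,K)\le F(0)+2k$, and there is no alarm. The final value $k_{\rm fin}$ of $k$ thus obeys

$$k_{\rm fin}\le2L\sqrt p+2p\min\{1,\bar\Delta/\varepsilon\}.\tag{6}$$

**No alarm certifies a band.** If the test passes, (4) and (5) give $F(Zw)\le F(0)+3k$. By Lemma 2(1), some $v$ satisfying the constraints has $\|Z(w-v)\|^2\le3k$. When $Z$ is empty, the same holds with $v=0$. Since $\|w-v\|\le3p$, we get $\|w-v\|_V^2\le4k$. Hence, for every $a\in\mathcal A_t$,

$$|f_t(a)|\le\varepsilon+2\sqrt k\,\|z_t(a)\|_{V^{-1}}\le2\varepsilon+(k/\varepsilon)\|z_t(a)\|_{V^{-1}}^2 .$$

Also $|f_t(a)|\le2\le k/\varepsilon$. Therefore $|f_t(a)|\le2\varepsilon+\beta_t(a)$.

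**Regret.** The band and the choice of $a_t$ give $\mu(a_t^*)-\mu(a_t)\le4\varepsilon+2\beta_t(a_t)$. The choice of $a_t$ also gives $\mathrm{gap}_t(a_t)\le\beta_t(a_t)$. With (1), the regret of the round is at most $2\min\{2\varepsilon,\bar\Delta\}+2\beta_t(a_t)$.

By (F2), the bonuses $\beta_t(a_t)$ of one phase sum to at most $kdL/\varepsilon$. The values of $k$ sum to at most $2k_{\rm fin}$. Algorithm 1 is used only if $k_{\rm fin}>p$, and then its additive term is at most $k_{\rm fin}dL^2/\varepsilon$. By (6) and $p\le2d$, all additive terms together are at most

$$\frac{2k_{\rm fin}dL^2}{\varepsilon}\le\frac{6d^{3/2}L^3}{\varepsilon}+\frac{8d^2L^2}{\varepsilon^2}\min\{\varepsilon,\bar\Delta\}.$$

By (2), the last coefficient is at most $T/2$. ∎

### B.3 Oblivious upper bound

Condition on the seed. The candidates, the scores, $\bar\Delta$, the runs, the vectors $x_j$ and the processing order are now deterministic. Put $m_j=\langle x_j,w\rangle$.

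We analyze an auxiliary process that runs Algorithm 3 for all $T$ rounds. It records alarms without handing over, and it plays $h_t$ whenever more than $L$ runs are live. It agrees with the real process until the first alarm. Three observations will be used.

- The pair $(W,Q)$ depends only on the variables $\xi_j$ of runs already processed.
- During a run of $u$, the value $\pi(u)$ cannot increase. A stored run was therefore live in all its rounds.
- By (2), $B\ge2$ and $\varepsilon B\ge DL^6$. By (3), every run has $\sum v_t(u)\le2B$ and at most $2B/\varepsilon$ rounds. Thus $\|x_j\|\le3/\varepsilon$ and $|m_j|\le2\bar\Delta/\varepsilon$.

**Lemma 4 (Few novel runs).** *At most $D$ runs are stored. With probability at least $1-2T^{-2}$, every $u$ has at most $D-1$ novel runs and no round has more than $L$ live runs.*

*Proof.* Storing a run at least doubles $\det Q$. The number $N$ of stored runs thus satisfies $2^N\le(1+144N/\varepsilon^2)^p$, which gives $N=O(d\log T)$.

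Process a novel run of $u$, and write $\pi=\pi(u)$. The total weight is multiplied by $1+\pi/2$, and the run is stored with conditional probability $\pi$. Since $(1+\pi/2)(1-\pi/2)\le1$, the process $2^{-\#\text{stored}}\sum_uW(u)$ is a supermartingale. By Markov's inequality, with probability at least $1-T^{-2}$ the final total weight is at most $T^2|U|2^N$. A point $u$ with $J$ novel runs has weight $(3/2)^J$, so $J=O(d\log T)$.

Given the processed runs, the current runs are live independently, with probabilities summing to 1. By the Chernoff bound, more than $L$ are live with probability at most $e^{e-1-L}$. A union bound over rounds finishes the proof. ∎

**Lemma 5 (Audits).** *We have $\mathbb E\sum_t\mathrm{gap}_t(a_t)\le dL^6/\varepsilon$. Moreover, condition on any values of the $\xi_j,\zeta_j$ for which no round has more than $L$ live runs. Then, with probability at least $1-T^{-2}$, every stored run has $|\hat m_j-m_j|\le\nu_j$.*

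*Proof.* By (3), a live run contributes at most $q_j\varepsilon$ to the conditional expected gap of a round. The expected number of live runs is 1, and the rates are independent of liveness. Also $\mathbb Eq_j\le q_*(1+\log(1/q_*))\le q_*L$. The expected total is at most $T\varepsilon q_*L=dL^6/\varepsilon$.

Under the conditioning, the stored runs are fixed. For one of them write $B\hat m_j=\sum_tX_t$. The $X_t$ are independent. Their means $\chi_t=\sigma_t(u)f_t(b_t(u))$ lie in $[-2,2]$ and sum to $Bm_j$.

For $|x|\le1/4$ and $|\chi|\le2$, Taylor's theorem gives $e^{x\chi+x^2/2}\le1+x\chi+6x^2$. Taking $x=\lambda/q_{t,j}$, we get

$$\mathbb Ee^{\lambda X_t}=1+q_{t,j}\big(e^{x\chi_t+x^2/2}-1\big)\le\exp(\lambda\chi_t+6\lambda^2/q_{t,j})\qquad\text{for }|\lambda|\le q_{t,j}/4 .$$

Here $q_{t,j}\ge q_j\varepsilon/2$ and $\sum_t1/q_{t,j}\le2B/(q_j\varepsilon)$. Since $q_*\le1/L$, we have $q_j\ge q_*$ and hence $\nu_j\le1$. We may therefore take $\lambda=\pm\nu_jq_j\varepsilon/24$, which gives

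$$\Pr(|\hat m_j-m_j|>\nu_j)\le2e^{-\nu_j^2q_j\varepsilon B/48}=2e^{-L^2/48}.$$

Take a union bound over the at most $D$ stored runs. ∎

**Lemma 6 (Alarms).** *Fix $u^*\in U$ with $\|u^*-\theta\|\le\varepsilon/2$. With probability at least $1-4T^{-2}$, both of the following hold.*

1. *If $\bar\Delta\le\varepsilon/(16\sqrt D)$, there is no alarm.*
2. *The sum of $v_t(u^*)$ over the objecting rounds played before the handover is at most $2\varepsilon T$.*

*Proof.* Assume the events of Lemmas 4 and 5. In part 1, every stored run has $|\hat m_j|\le2\bar\Delta/\varepsilon+\nu_j\le1/(8\sqrt D)+\nu_j$, so no alarm is raised.

For part 2, whenever $u^*$ objects we have

$$\sigma_t(u^*)f_t(b_t(u^*))\ge v_t(u^*)-\varepsilon/2\ge v_t(u^*)/2 .$$

Every complete run of $u^*$ thus has $m_j\ge1/2$. Suppose that some complete run of $u^*$ is not novel, and consider the moment when the first such run is processed. Cauchy–Schwarz gives $\|w\|_Q^2\ge1/4$. Since $\|w\|^2/16\le1/8$, the runs stored so far satisfy $\sum_jm_j^2\ge1/8$.

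Call one of these runs *heavy* if $m_j^2\ge1/(16D)$. At most $D$ runs are stored, so the heavy ones satisfy $\sum_jm_j^2\ge1/16$. A heavy run with $|m_j|>4\nu_j$ raises an alarm, because

$$|\hat m_j|\ge|m_j|-\nu_j>|m_j|/2+\nu_j\ge1/(8\sqrt D)+\nu_j .$$

The condition $|m_j|>4\nu_j$ means $q_j>16L^2/(m_j^2\varepsilon B)$. For a heavy run, the right side is at most $256/L^4<1/L$. The condition is thus equivalent to $\zeta_j<L^2m_j^2/16$.

The set of heavy runs depends only on the $\xi$ variables. Given those variables, the probability that the condition fails for every heavy run is

$$\prod_{j\text{ heavy}}(1-L^2m_j^2/16)_+\le e^{-L^2/256}\le T^{-2}.$$

Outside this event, an alarm has been raised by the time the first non-novel run of $u^*$ is processed. Whether or not such a run exists, the rounds before the handover therefore meet at most $D$ runs of $u^*$. Their values sum to at most $2BD=2\varepsilon T$. ∎

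**Proof of Theorem 1.** For a large enough $c$, the assumed range of $R$ implies (2). The regret never exceeds $2T$, so the failure events above contribute at most 1 to its expectation. By (2), each of $d^2L^2/\varepsilon$, $6d^{3/2}L^3/\varepsilon$, $2dL^6/\varepsilon$ and $1$ is at most $\varepsilon T/2$. Since $R=20\varepsilon T$, Lemmas 1 and 3 prove the cases $\gamma=2$ and $\gamma=3/2$. Now let $\gamma=1$.

*The bound in terms of $\Delta$.* Apply (1) before the handover and Lemma 3 after it. The terms charged per round total at most $2\bar\Delta T$, and the second term of Lemma 3 adds at most $\bar\Delta T/2$. By Lemma 6(1), a handover requires $\bar\Delta>\varepsilon/(16\sqrt D)$. In that case

$$6d^{3/2}L^3/\varepsilon\le96\,d^2L^{7/2}\bar\Delta/\varepsilon^2\le\bar\Delta T/2 .$$

Add the gap bound of Lemma 5 and average over the seed. This gives $\mathbb E\,\mathrm{Reg}\le3\Delta T+dL^6/\varepsilon+1$.

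*The bound $R$.* Let $\psi_t=\max_a(|f_t(a)|-\mathrm{gap}_t(a))$. Then

$$\mu(a_t^*)-\mu(a_t)=f_t(a_t^*)-\mathrm{gap}_t(a_t^*)-f_t(a_t)+\mathrm{gap}_t(a_t)\le2\psi_t+2\,\mathrm{gap}_t(a_t).$$

Since $\|u^*-\theta\|\le\varepsilon/2$, we have $\psi_t\le\frac32\varepsilon+v_t(u^*)\mathbf 1\{u^*\text{ objects}\}$. By Lemma 6(2), the terms $2\psi_t$ before the handover sum to at most $7\varepsilon T$. The gap terms add at most $2dL^6/\varepsilon$ in expectation. By Lemma 3, the rounds after the handover add at most $5\varepsilon T$. The expected total is at most $13\varepsilon T\le R$. ∎

### B.4 Lower bounds

**Proof of Theorem 2.** Let $e_0,\dots,e_\ell$ be the standard basis, with $\ell=d-1\ge4$. Put

$$\delta=9R/T,\qquad\rho=160\delta\le1/3,\qquad\tau^2=\rho^2/\ell,\qquad n=\lfloor\ell^\gamma/(8\rho^2)\rfloor .$$

The assumptions give $1\le n\le T/2$ and $2n/\ell\le\tau^{-2}$.

Every candidate set consists of $e_0$ and some unit vectors in $e_0^\perp$, called *probes*. The scores are always $s_t(a)=\delta\langle a,e_0\rangle$. The parameter is $\theta=\delta e_0+\phi$ with $\phi\in e_0^\perp$. The rule generating the candidates does not depend on $\phi$.

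Let $P_0$ be the law of the interaction when $\phi=0$. Under $P_0$ the scores are exact and the regret is $\delta N$, where $N$ counts the probes played. It suffices to show $\mathbb E_0N>n/8$, since

$$\delta n/8\ge\delta\ell^\gamma/(128\rho^2)\ge c'd^\gamma T/R .$$

Suppose instead that $\mathbb E_0N\le n/8$. For each $\gamma$ we specify the probes and a prior on $\phi$, with mixture law $P_1$, and show that $\mathrm{KL}(P_0\|P_1)\le1/32$.

**Oblivious construction.** Always offer $e_1,\dots,e_\ell$, and let $\phi=2\delta e_i$ with $i$ uniform. Convexity and the chain rule give $\mathrm{KL}(P_0\|P_1)\le2\delta^2\,\mathbb E_0N/\ell\le1/32$.

**Setup for the adaptive constructions.** Let $\phi\sim N(0,\tau^2I_\ell)$. Put $G=\sum aa^\top$ and $S=\sum ra$, with sums over the probes played so far and their rewards. The posterior of $\phi$ is Gaussian with covariance $\Sigma=(\tau^{-2}I+G)^{-1}$ and mean $\Sigma S$.

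Call a round *open* if fewer than $n$ probes have been played. In any other round, offer only $e_0$, so that $N\le n$. In an open round, let $E^{\rm low}\subseteq e_0^\perp$ be the span of the eigenvectors of $G$ with eigenvalue at most $2n/\ell$. Since $\operatorname{tr}G<n$, its dimension is at least $\ell/2$. Define

$$E_t=E^{\rm low}\quad(\gamma=3/2),\qquad\qquad E_t=E^{\rm low}\cap(\Sigma S)^\perp\quad(\gamma=2).$$

In both cases $\dim E_t\ge\ell/4$. The first rule reads only past actions. The probes form a 1-net of the unit sphere of $E_t$, of size at most $3^\ell$. The best probe then has mean at least $\|\Pi_t\phi\|/2$, where $\Pi_t$ is the projection onto $E_t$.

**Action-adaptive divergence.** Playing a probe leaves $G$ unchanged on the orthogonal complement of $E^{\rm low}$. On $E^{\rm low}$ it leaves all eigenvalues at most $\Gamma=2n/\ell+1$. By induction, $G\preceq\Gamma I$ at all times.

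Integrating over $\phi$ gives, for the final $G$ and $S$,

$$\frac{dP_1}{dP_0}=\det(I+\tau^2G)^{-1/2}\exp\Big(\tfrac12S^\top(\tau^{-2}I+G)^{-1}S\Big).$$

Under $P_0$ the process $S$ is a martingale, so $\mathbb E_0\|S\|^2=\mathbb E_0\operatorname{tr}G=\mathbb E_0N\le n$. Using $\log\det(I+\tau^2G)\le\tau^2\operatorname{tr}G$, we obtain

$$\mathrm{KL}(P_0\|P_1)\le\frac12\Big(\tau^2-\frac{\tau^2}{1+\tau^2\Gamma}\Big)\mathbb E_0N\le\frac{\tau^4\Gamma n}{2}=\frac{\rho^4n^2}{\ell^3}+\frac{\rho^4n}{2\ell^2}\le\frac1{64}+\frac1{288}\le\frac1{32}.$$

**Reward-adaptive divergence.** Every probe is orthogonal to the posterior mean. Given the history, its reward is $N(0,1)$ under $P_0$ and $N(0,1+v)$ under $P_1$, where $v=a^\top\Sigma a\le\tau^2$. The relative entropy of these laws is $\frac12\big(\log(1+v)-\frac v{1+v}\big)\le v^2/4$. The reward of $e_0$ has the same law under both. By the chain rule,

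$$\mathrm{KL}(P_0\|P_1)\le n\tau^4/4\le\rho^2/32\le1/32 .$$

**From divergence to regret.** In the oblivious construction, regard every round as open. Markov's inequality gives $P_0(N<n)\ge7/8$. Pinsker's inequality then gives $P_1(N<n)\ge3/4$. When $N<n$, all rounds are open and $e_0$ is played at least $T/2$ times. Therefore

$$\sum_tP_1(t\text{ is open},\ a_t=e_0)\ge3T/8.\tag{7}$$

We claim that, in the joint law of $\phi$ and the interaction, each of these events has probability at most $1/8$:

- $\|\theta\|>1$;
- a given round $t$ is open and no probe in it has mean at least $2\delta$.

Neither event occurs in the oblivious construction. In the adaptive constructions, the first has probability at most $\mathbb E\|\theta\|^2=\delta^2+\rho^2\le1/8$.

For the second, condition on a history in which round $t$ is open. The covariance of $\Pi_t\phi$ on $E_t$ is at least $(\tau^{-2}+2n/\ell)^{-1}I\succeq(\tau^2/2)I$. Put $j=\dim E_t\ge\ell/4$, and recall that $4\delta=\rho/40$. By (F4) and the Chernoff bound for a chi-square variable,

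$$\Pr\big(\|\Pi_t\phi\|<4\delta\ \big|\ \text{history}\big)\le\Pr(\chi_j^2\le j/200)\le(e/200)^{j/2}\le1/8 .$$

This proves the claim.

Remove these two events from each term of (7). In expectation, at least $T/8$ rounds remain in which $\|\theta\|\le1$ and the regret is at least $\delta$. Every $\theta$ with $\|\theta\|\le1$ defines an instance in $\mathcal E_\gamma$, so

$$R\ \ge\ \mathbb E_1\big[\mathrm{Reg}\cdot\mathbf 1\{\|\theta\|\le1\}\big]\ \ge\ \delta T/8\ =\ 9R/8 .$$

This contradiction completes the proof. ∎
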